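# A DIRECT PROOF OF THE NONSINGULARITY CRITERION FOR PERTURBED SADDLE POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an amply parameterized $\mathcal C^2$ convex-concave function on a product of polyhedral sets, Dontchev and Rockafellar gave a matrix test for the saddle point to be locally unique and Lipschitz continuous in the parameter. A short proof is given here that needs only elementary polyhedral geometry, the minimax theorem for compact sets and the classical implicit function theorem. The test is proved in a form that agrees with the original when the primal and dual Hessians are semidefinite on the whole space, in particular when both sets have interior points. An example shows that in general the original wording requires this amendment. The accompanying results on semi-derivatives and calmness follow from the same two lemmas.

**Keywords.** Saddle points, parametric convex optimization, Lipschitz stability, critical cones, ample parameterization, semi-derivatives, calmness

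## 1. Introduction

A saddle point solves a convex problem and its dual at once, and one would like to know when it responds to changes in the data in a unique and Lipschitz continuous way. For polyhedral sets and ample parameterizations, Dontchev and Rockafellar [1; Thm. 3.2] answered this by a nonsingularity condition on second derivatives. Our purpose is to reach their answer directly from classical facts.

The data are nonempty sets $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$, an open set $W\subset\mathbb R^d$ of parameters, and a function $L:W\times\mathbb R^n\times\mathbb R^m\to\mathbb R$. The object of study is the mapping
$$S(w)=\big\{(x,y)\ \big|\ x\in\operatorname{argmin}_X L(w,\cdot,y),\ \ y\in\operatorname{argmax}_Y L(w,x,\cdot)\big\}.\tag{1.1}$$
We call $S$ single-valued at $w$ when $S(w)$ has exactly one element.

**Assumption.** *The sets $X$ and $Y$ are polyhedral convex and $L$ is of class $\mathcal C^2$. For every $w\in W$, the restriction of $L(w,\cdot,\cdot)$ to $X\times Y$ is convex in $x$ and concave in $y$.*

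Write $z=(x,y)$, $Z=X\times Y$ and $G(w,z)=\big(\nabla_xL(w,z),-\nabla_yL(w,z)\big)$. Tangent and normal cones to a convex set $Q$ are denoted by $T_Q$ and $N_Q$, with $N_Q$ empty outside $Q$.

**Proposition 1.1** (first-order form). *Let $Z'=X'\times Y'$ for nonempty convex sets $X'\subset X$ and $Y'\subset Y$. The saddle points of $L(w,\cdot,\cdot)$ over $Z'$ are the solutions to $-G(w,z)\in N_{Z'}(z)$, and they form a convex set.*

**Proof.** The inclusion combines the first-order conditions for the minimization and the maximization, which are necessary and sufficient by convexity and concavity. If saddle points exist, they are the pairs in which $x$ minimizes the convex function $\sup_{Y'}L(w,x,\cdot)$ over $X'$ and $y$ maximizes the concave function $\inf_{X'}L(w,\cdot,y)$ over $Y'$. □

Besides the implicit function theorem for $\mathcal C^1$ equations, we use the following textbook facts [2].

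- Near any of its points $z$, a polyhedral set $Q$ coincides with $z+T_Q(z)$. The polar $K^\circ$ of a polyhedral cone $K$ is polyhedral, and $K^{\circ\circ}=K$.
- A continuous convex-concave function on a product of nonempty compact convex sets has a saddle point [2; Cor. 37.6.2].

The proof in [1] first reduces the question to the proto-derivative of $S$, by means of the theory in [3]. It then differentiates that mapping again and compares the resulting family of extended linear-quadratic programs with two extreme cases. Other routes also pass through substantial general theorems. One is the critical face condition of [4], reproved by Ioffe [5] through metric regularity. Benko and Rockafellar [6] combine strict graphical derivatives with invariance of domain. For monotone problems, Smulansky, Hoheisel and Nghia [7; Prop. 3.6] combine the coderivative criterion, the equivalence of metric and strong metric regularity, and an implicit function theorem for generalized equations. In the last two approaches a generalized derivative of $N_Z$ must still be computed before matrices appear.

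None of this is needed below. For sufficiency we subtract the optimality conditions at two saddle points, which gives the Lipschitz estimate, and we get existence from the minimax theorem. For necessity we write down two solutions of the linearized problem and lift them to the original one. The proof is complete at the end of Theorem 3.1.

Several ingredients have antecedents. Lemma 2.1 is the reduction lemma that goes back to Robinson (see [8; 2E.4]), and it is proved here in a few lines. Lemma 2.2 puts the idea of ample parameterization [3] in elementary form. The implication (3.2) appears, as we recall, as a sufficient condition for polyhedral variational inequalities in [9]. Truncation to a compact set is a familiar device, and convexity of $S(w)$ is used to make uniqueness global in [1] and [7; Lemma 2.3]. The splitting of vectors in our necessity argument resembles a step in [5; Thm. 5.4].

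## 2. Linearization at a Saddle Point

Fix $z_*=(x_*,y_*)\in S(w_*)$. With all derivatives taken at $(w_*,z_*)$, put
$$v_*=-G(w_*,z_*),\qquad A_*=-\nabla^2_{yx}L,\qquad B_*=-\nabla^2_{yy}L,\qquad C_*=\nabla^2_{xx}L,$$
$$H=\nabla_wG,\qquad M=\nabla_zG=\begin{pmatrix}C_*&-A_*^T\\ A_*&B_*\end{pmatrix}.$$
The *ample parameterization* condition of [1] is that
$$H\ \text{ maps }\ \mathbb R^d\ \text{ onto }\ \mathbb R^{n+m}.\tag{2.1}$$
The critical cones are
$$X_*=T_X(x_*)\cap(\nabla_xL)^\perp,\qquad Y_*=T_Y(y_*)\cap(\nabla_yL)^\perp,\qquad K=X_*\times Y_*.$$
Since $v_*\in N_X(x_*)\times N_Y(y_*)$, we also have $K=T_Z(z_*)\cap v_*^\perp$.

For any polyhedral cone $Q$, write $Q^+=Q-Q$ and $Q^-=Q\cap(-Q)$. The definition of normal vectors and the relation $Q^{\circ\circ}=Q$ give
$$v\in N_Q(z)\iff z\in Q,\ v\in Q^\circ,\ v\perp z;\qquad\qquad (Q^-)^\perp=Q^\circ-Q^\circ.\tag{2.2}$$

The Hessian of $L(w_*,\cdot,y_*)$ is positive semidefinite on the subspace parallel to $X$ at relative interior points of $X$, and hence at $x_*$ by continuity. That subspace includes $X_*^+$. A vector at which a semidefinite form vanishes minimizes the form, so
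$$\text{for }x'\in X_*^+:\qquad \langle C_*x',x'\rangle\ge0,\ \text{ with equality only if }\ C_*x'\perp X_*^+.\tag{2.3}$$
The same holds for $B_*$ on $Y_*^+$, and references to (2.3) cover both statements.

**Lemma 2.1** (reduction to the critical cone). *For all $z'$ and $v'$ sufficiently near $0$,*
$$v_*+v'\in N_Z(z_*+z')\iff v'\in N_K(z').$$

**Proof.** Let $T=T_Z(z_*)$. Because $Z$ coincides with $z_*+T$ near $z_*$, the left side means by (2.2) that
$$z'\in T,\qquad v_*+v'\in T^\circ,\qquad \langle z',v_*+v'\rangle=0.$$
The polyhedral cone $T^\circ$ has normal cone $T\cap v_*^\perp=K$ at $v_*$, so it coincides with $v_*+K^\circ$ near $v_*$. For small $v'$ the second condition is therefore equivalent to $v'\in K^\circ$, and it entails $v_*+2v'\in T^\circ$.

Under the first two conditions, $\langle z',v_*+v'\rangle$ is thus the average of the nonpositive numbers $\langle z',v_*\rangle$ and $\langle z',v_*+2v'\rangle$. It vanishes exactly when both do, that is, when $z'\in K$ and $v'\perp z'$. Now apply (2.2) to $K$. □

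The linearized solution mapping is
$$S_*(w')=\big\{z'\ \big|\ -Hw'-Mz'\in N_K(z')\big\}.\tag{2.4}$$

**Lemma 2.2** (lifting of linearized solutions). *Assume (2.1) and let $z'\in S_*(w')$. Then there is a curve $w(t)=w_*+tw'+o(t)$ such that $z_*+tz'\in S(w(t))$ for all small $t\ge0$.*

**Proof.** Let $v'=-Hw'-Mz'\in N_K(z')$. By (2.2) and Lemma 2.1, $v_*+tv'\in N_Z(z_*+tz')$ for small $t\ge0$. Choose a matrix $R$ with $HR=I$ and consider the equation
$$G(w_*+tw'+Rp,\ z_*+tz')+v_*+tv'=0.$$
It holds at $(t,p)=(0,0)$, where the left side has derivative $I$ in $p$ and derivative $Hw'+Mz'+v'=0$ in $t$. The implicit function theorem furnishes a solution $p(t)=o(t)$. Take $w(t)=w_*+tw'+Rp(t)$ and apply Proposition 1.1. □

## 3. Single-Valuedness and Lipschitz Continuity

**Theorem 3.1** (matrix criterion). *Let $(x_*,y_*)\in S(w_*)$ and assume (2.1). The following are equivalent:*

(a) *$S$ is single-valued and Lipschitz continuous on a neighborhood of $w_*$;*

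(b) *$S_*(w')$ has at most one element for every $w'$;*

(c) *the matrices $A_*,B_*,C_*$ satisfy*
$$\begin{cases}x'\in X_*^+,\quad\langle C_*x',x'\rangle=0,\quad A_*x'\perp Y_*^-&\Longrightarrow\quad x'=0,\\ y'\in Y_*^+,\quad\langle B_*y',y'\rangle=0,\quad A_*^Ty'\perp X_*^-&\Longrightarrow\quad y'=0.\end{cases}\tag{3.1}$$

*The implication from (c) to (a) holds even without (2.1).*

**Proof.** (a) ⇒ (b). Let $z'\in S_*(w')$ and take $w(t)$ from Lemma 2.2. Lipschitz continuity gives
$$S(w_*+tw')=S(w(t))+o(t)=z_*+tz'+o(t),$$
so $z'$ is determined by $w'$.

(b) ⇒ (c). Let $x'$ satisfy the hypotheses in the first line of (3.1). Write $x'=x_1-x_2$ with $x_i\in X_*$ and, by (2.2), $A_*x'=u_2-u_1$ with $u_i\in Y_*^\circ$. Put
$$z_1=(x_1,0),\qquad z_2=(x_2,0),\qquad v_1=(0,u_1),\qquad v_2=(C_*x',u_2).$$
Since $C_*x'\perp X_*$ by (2.3), we have $v_i\in N_K(z_i)$ for $i=1,2$. Also $M(z_1-z_2)=(C_*x',A_*x')=v_2-v_1$. The vectors $Mz_1+v_1$ and $Mz_2+v_2$ are therefore equal, and by (2.1) their common value is $-Hw'$ for some $w'$. Thus $z_1,z_2\in S_*(w')$, and (b) forces $x'=0$.

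The second line of (3.1) follows in the same way, with the two components exchanged and $(B_*,-A_*^T)$ in place of $(C_*,A_*)$.

(c) ⇒ (a). Let $P$ be the orthogonal projection onto $K^-=X_*^-\times Y_*^-$. We first observe that
$$z'\in K^+,\quad\langle Mz',z'\rangle\le0,\quad PMz'=0\quad\Longrightarrow\quad z'=0.\tag{3.2}$$
Indeed, $\langle Mz',z'\rangle=\langle C_*x',x'\rangle+\langle B_*y',y'\rangle$, so by (2.3) both terms vanish, $C_*x'\perp X_*^-$ and $B_*y'\perp Y_*^-$. Then $PMz'=0$ says that $A_*^Ty'\perp X_*^-$ and $A_*x'\perp Y_*^-$, and (3.1) applies. By compactness of the unit sphere, (3.2) yields $\sigma>0$ with
$$\sigma|z'|^2\le\max\big\{\langle Mz',z'\rangle,\ |PMz'|\,|z'|\big\}\quad\text{for all }z'\in K^+.\tag{3.3}$$

*The estimate.* Let $V\subset W$ be an open ball centered at $w_*$, and let $U$ be a product of closed balls of positive radius centered at $x_*$ and $y_*$. Take them so small that, throughout $V\times U$, Lemma 2.1 applies to the vectors $z-z_*$ and $-G(w,z)-v_*$, and
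$$\|\nabla_zG-M\|\le\sigma/2,\qquad \|\nabla_wG\|\le\lambda:=\|H\|+1.$$
For $i=1,2$, let $w_i\in V$, $z_i\in S(w_i)\cap U$ and $v_i=-G(w_i,z_i)$. By Lemma 2.1, the vectors $z_i-z_*\in K$ and $v_i-v_*\in K^\circ$ are orthogonal. The differences $z'=z_1-z_2$ and $v'=v_1-v_2$ consequently satisfy
$$z'\in K^+,\qquad Pv'=0,\qquad\langle v',z'\rangle\ge0.$$
With $e=Mz'+v'$, this gives $\langle Mz',z'\rangle\le|e|\,|z'|$ and $|PMz'|\le|e|$. From (3.3) and the mean value inequality,
$$\sigma|z'|\le|e|=\big|M(z_1-z_2)-G(w_1,z_1)+G(w_2,z_2)\big|\le\tfrac\sigma2|z'|+\lambda|w_1-w_2|.$$
Hence
$$|z_1-z_2|\le(2\lambda/\sigma)\,|w_1-w_2|.\tag{3.4}$$

*Existence and uniqueness.* For $w\in V$, let $S_U(w)$ be the set of saddle points of $L(w,\cdot,\cdot)$ over $Z\cap U$. It is nonempty by the minimax theorem. By Proposition 1.1, the sets $S_U(w)$ and $S(w)$ are convex and have the same points in $\operatorname{int}U$. By (3.4) there is at most one such point.

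A convex set that meets an open set in exactly one point consists of that point alone. So whenever $S_U(w)$ meets $\operatorname{int}U$, the sets $S_U(w)$ and $S(w)$ are one and the same singleton. In particular $S_U(w_*)=\{z_*\}$.

The saddle point inequalities are preserved in limits and $U$ is compact, so it follows that $S_U(w)\subset\operatorname{int}U$ for all $w$ near $w_*$. For these $w$, the set $S(w)$ is a singleton in $U$, and (3.4) gives the Lipschitz continuity. □

In [1; Thm. 3.2] the criterion has $C_*x'=0$ and $B_*y'=0$ where (3.1) has the vanishing of the quadratic forms. The two versions are identical when $C_*$ and $B_*$ are positive semidefinite on $\mathbb R^n$ and $\mathbb R^m$, which is automatic if $X$ and $Y$ have nonempty interior. In all cases (3.1) implies the version in [1], so the necessity asserted there is fully recovered. The sufficiency asserted there can fail when convexity holds only relative to a lower-dimensional set, a situation that [1] permits.

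**Example 3.2** (need for the quadratic forms). *Let $X=\mathbb R\times\{0\}$, $Y=\mathbb R$, $W=\mathbb R^3$ and*
$$L(w,x,y)=x_1x_2-\tfrac12y^2+w_1x_1+w_2x_2+w_3y,$$
*with the origin as reference point. The Assumption and (2.1) hold, and $C_*$ and $B_*$ are invertible, but $S(0)$ is not a singleton.*

**Detail.** On $X$ the function $L$ is affine in $x$. We have $H=\operatorname{diag}(1,1,-1)$, $A_*=0$, $B_*=1$ and $C_*=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. The criterion as worded in [1] is therefore met, although $S(0)=X\times\{0\}$. Condition (3.1) correctly fails, at $x'=(1,0)$. □

## 4. Semi-Derivatives and Calmness

The same two lemmas give the derivative formula and the results that accompany the criterion in [1; Thms. 2.3, 3.1, 4.1]. By Proposition 1.1 and (2.3), $S_*(w')$ is the set of saddle points over $X_*\times Y_*$ of
$$L_*(w',x',y')=\langle Hw',(x',-y')\rangle+\tfrac12\langle C_*x',x'\rangle-\tfrac12\langle B_*y',y'\rangle-\langle A_*x',y'\rangle.$$
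The auxiliary extended linear-quadratic programs of [1] are to minimize $\sup_{Y_*}L_*(w',x',\cdot)$ over $X_*$ and to maximize $\inf_{X_*}L_*(w',\cdot,y')$ over $Y_*$. When $S_*(w')$ is nonempty, it is the product of their solution sets.

The graphical derivative $DS(w_*\,|\,z_*)$ is the mapping whose graph is the tangent cone to $\operatorname{gph}S$ at $(w_*,z_*)$. This cone consists of the limits of vectors $(w'_k,z'_k)$ such that $z_*+t_kz'_k\in S(w_*+t_kw'_k)$ for some $t_k\searrow0$.

**Proposition 4.1** (derivative formula). *Under (2.1), $DS(w_*\,|\,z_*)=S_*$.*

**Proof.** For a sequence as above with limit $(w',z')$, Lemma 2.1 gives, for large $k$,
$$-t_k^{-1}\big[G(w_*+t_kw'_k,\ z_*+t_kz'_k)-G(w_*,z_*)\big]\in N_K(z'_k).$$
The conditions in (2.2) are closed, so in the limit $z'\in S_*(w')$. Lemma 2.2 supplies the opposite inclusion. □

**Theorem 4.2** (semi-differentiability). *Under (2.1), the properties in Theorem 3.1 hold if and only if $DS(w_*\,|\,z_*)$ is single-valued everywhere. In that case $S_*$ is Lipschitz continuous and piecewise linear, the two auxiliary programs have unique solutions, namely the components of $S_*(w')$, and*
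$$S(w_*+w')=S(w_*)+S_*(w')+o(|w'|).\tag{4.1}$$

**Proof.** Single-valuedness of $DS(w_*\,|\,z_*)=S_*$ implies (b). Conversely, assume (a) and (b). On any given ball, the functions $w'\mapsto t^{-1}[S(w_*+tw')-z_*]$ are defined for small $t>0$. They vanish at $0$ and have a common Lipschitz constant that does not depend on the ball. At each $w'$ they thus have cluster values as $t\searrow0$, and these lie in $S_*(w')$ by Proposition 4.1. By (b), $S_*(w')$ is a singleton and is their limit. The common Lipschitz constant passes to $S_*$ and makes the convergence uniform on the unit sphere, which is (4.1).

By (2.2), $\operatorname{gph}N_K$ is the union of the polyhedral cones $F\times(K^\circ\cap F^\perp)$ over the finitely many faces $F$ of $K$. Hence $\operatorname{gph}S_*$ is also a finite union of polyhedral convex cones. Since $S_*$ is single-valued, each of these is the graph of a linear map restricted to a polyhedral cone. □

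Finally, $S$ is *calm at $w_*$ for isolated $z_*$* if there is a constant $\kappa$ with $|z-z_*|\le\kappa|w-w_*|$ for all $(w,z)\in\operatorname{gph}S$ near $(w_*,z_*)$. The criterion for this in [1; Thm. 4.1] needs the same amendment as before, again by Example 3.2.

**Theorem 4.3** (calmness criterion). *Under (2.1), $S$ is calm at $w_*$ for isolated $z_*$ if and only if*
$$\begin{cases}x'\in X_*,\quad\langle C_*x',x'\rangle=0,\quad -A_*x'\in Y_*^\circ&\Longrightarrow\quad x'=0,\\ y'\in Y_*,\quad\langle B_*y',y'\rangle=0,\quad A_*^Ty'\in X_*^\circ&\Longrightarrow\quad y'=0.\end{cases}\tag{4.2}$$

**Proof.** Calmness fails exactly when there are points $(w_k,z_k)\to(w_*,z_*)$ in $\operatorname{gph}S$ with $z_k\ne z_*$ and $|w_k-w_*|/|z_k-z_*|\to0$. Equivalently, some $(0,z')$ with $z'\neq0$ is tangent to $\operatorname{gph}S$. By Proposition 4.1, calmness therefore means $S_*(0)=\{0\}$.

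Now $z'\in S_*(0)$ if and only if $z'\in K$, $\langle Mz',z'\rangle=0$ and $-Mz'\in K^\circ$. By (2.3), the equation says that both quadratic forms vanish, and then $C_*x'\perp X_*$ and $B_*y'\perp Y_*$. The last inclusion thereby reduces to $A_*^Ty'\in X_*^\circ$ and $-A_*x'\in Y_*^\circ$. So $S_*(0)$ is the product of the two cones described by the hypotheses in (4.2). □
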